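# Near-minimax batch size schedules under independent sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex theory prescribes a batch size schedule by treating a batch of $B$ examples as noise of variance $X/B$. Averaging independent examples also makes the noise nearly Gaussian, and we show that this changes the prescription. For SGD on smooth convex losses whose gradient noise obeys a quantitative central limit theorem, we prove a dimension-free joint loss law with sharp constants. It yields a closed-form batch size schedule in which the ratio of learning rate to batch size falls by a factor of three, and not to zero. With $K\to\infty$ examples and initial distance $D$, its worst-case loss is at most $\frac23D\sqrt{X/K}$. No pair of schedules achieves a constant below $0.654$. The schedules that are minimax under a variance bound alone, including linear decay, cannot go below $0.707$.

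## 1 Introduction

A large training run fixes its learning rates $\eta_t$ and batch sizes $B_t$ in advance. Searching over both sequences is too expensive, so their shapes are increasingly taken from theory. Last-iterate bounds for convex losses (Shamir and Zhang, 2013; Zamani and Glineur, 2025) have been used to justify linear learning rate decay and to predict loss curves (Defazio et al., 2023; Bu et al., 2026).

Li, Bu and Xu (2026) extend this approach to the batch size. Write $S=\sum_t\eta_t$ and $R_t=\sum_{k\ge t}\eta_k$. They minimize a convex bound under a budget of $K$ examples and obtain the *square-root schedule*

$$B_t^{\rm sqrt}=\frac K2\,\frac{\eta_t}{\sqrt{SR_t}} .$$

For linear decay this is a static batch size. Optimal schedules have also been derived for regression models with power-law spectra (Wang et al., 2026; Bordelon and Mori, 2026).

Recent exact results support the square-root schedule. Suppose the loss is convex and $\beta$-smooth, $\eta_t\le3/(2\beta)$, and the noise at step $t$ is only known to be conditionally centered with variance at most $X/B_t$. The worst-case excess loss is then exactly

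$$\frac{D^2}{4S+2/\beta}+\sum_{t=1}^T\frac{\eta_t^2X/B_t}{4R_{t+1}+2/\beta}\tag{1.1}$$

(Grimmer and Shen, 2026; see Condat and Richtárik, 2026, for varying variances). To leading order the square-root schedule minimizes (1.1), and the tuned minimum is $D\sqrt{X/K}$.

However, the problem attaining (1.1) changes the direction of its noise at every step, according to a fixed timetable. The batches of Li, Bu and Xu are averages of independent examples from one distribution. Independent sampling is known to improve the *order* of constant-step bounds in fixed dimension (Beretta et al., 2026; Cesari and Colomboni, 2026). Its effect on the *best schedule* seems not to have been examined. This leads to our question:

<p align="center"><b>Is the square-root schedule still optimal when a batch really is an average of independent examples?</b></p>

We show that it is not. A better schedule, within 2% of minimax after tuning the peak learning rate, is

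$$B_t^{\star}=\frac{2K}{\ln3}\,\frac{\eta_t}{S+2R_t}.$$

Our approach couples two runs that move at slightly different speeds. Couplings of this kind are used for diffusions by Kuwada (2015). We combine them with the suffix averages of Shamir and Zhang (2013).

**Contributions:**

1. **Joint loss law under independent sampling.** Theorem 1 bounds the last-iterate loss by an explicit functional of $\eta_t/B_t$. None of its three constants can be lowered (Proposition 3).
2. **Closed-form batch size schedule.** Theorem 4 analyzes $B_t^\star$ for a prescribed learning rate schedule. It lowers the leading constant of the tuned loss from $1$ to $2/3$.
3. **Lower bounds for all schedules.** No choice of learning rates and batch sizes in the stable range goes below $\sqrt{3/7}$. The square-root schedule does not go below $1/\sqrt2$ (Theorem 5 and Corollary 6).

## 2 Loss prediction by the ratio of learning rate to batch size

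We study mini-batch SGD with predetermined $\eta_t>0$ and integers $B_t\ge1$:

$$w_t=w_{t-1}-\frac{\eta_t}{B_t}\sum_{j=1}^{B_t}g(w_{t-1};\xi_{t,j}),\qquad 1\le t\le T.$$

The examples $\xi_{t,j}$ are i.i.d. in a standard Borel space. Put $S_t=\eta_1+\dots+\eta_t$, so that $R_t=S-S_{t-1}$.

### 2.1 From a variance bound to independent examples

Fix $\beta,D,X>0$ and a nonincreasing function $\omega\ge0$. We consider all problems, in all finite dimensions, that satisfy three conditions.

- **(A1)** The loss $L$ is convex and $\beta$-smooth. It has a minimizer $w_*$ with value $L_*$ and $\|w_0-w_*\|\le D$.
- **(A2)** $\mathbb E g(w;\xi)=\nabla L(w)$ and $\mathbb E\|g(w;\xi)-g(w_*;\xi)\|^2\le2\beta(L(w)-L_*)$.
- **(A3)** The noise $\zeta=g(w_*;\xi)$ has covariance $\Sigma$ with $\operatorname{tr}\Sigma\le X$. For all $n$, independent copies of it satisfy

$$W_2\Big(\frac{\zeta_1+\dots+\zeta_n}{\sqrt n},\,\mathcal N(0,\Sigma)\Big)^2\le\omega(n)X,$$

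where $W_2$ is the quadratic Wasserstein distance.

For given schedules, $\mathcal E$ denotes the supremum of $\mathbb EL(w_T)-L_*$ over these problems.

Condition (A2) is expected smoothness (Gower et al., 2019). It holds whenever every per-example loss is convex and $\beta$-smooth.

Condition (A3) concerns only the noise at the minimizer, and Gaussian noise satisfies it with $\omega=0$. For centered i.i.d. vectors in $\mathbb R^k$ of norm at most $M$, Zhai (2018) bounds the distance in (A3) by $5\sqrt kM(1+\ln n)/\sqrt n$. Applying this to the top $k=\lceil\sqrt n\rceil$ eigendirections of $\Sigma$ costs an additional $2(\sum_{i>k}\lambda_i(\Sigma))^{1/2}$. Hence bounded noise with a summable power-law spectrum has polynomially decaying $\omega$, uniformly in the model size.

### 2.2 From the ratio profile to the loss

A *profile* is a $C^2$ function $\psi:[0,1]\to(0,1]$. The schedules *follow $\psi$ at level $\gamma$ and resolution $\delta$* if

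$$\Big|\frac{\eta_t/B_t}{\gamma\,\psi(S_{t-1}/S)}-1\Big|\le\delta\quad\text{for all }t,\tag{2.1}$$

and some integer $u\ge\max_tB_t$ satisfies

$$\max\{\gamma u\beta,\ \gamma u/S,\ 1/u,\ \omega(u)\}\le\delta.\tag{2.2}$$

Condition (2.2) says that $u$ examples are enough for a Gaussian approximation, yet too few to move the parameters far.

**Theorem 1.** *For every profile $\psi$ there are $\varepsilon_0,C>0$, depending only on $\psi$, with the following property. If (2.1) and (2.2) hold and $\varepsilon:=\delta^{1/6}+\delta^{1/4}\ln T\le\varepsilon_0$, then*

$$\mathcal E\le(1+C\varepsilon)\Big(\frac{D^2}{4S}+\gamma X\,\mathcal J(\psi)\Big),\qquad 
\mathcal J(\psi):=\frac{\psi(1)}2+\frac1{16}\int_0^1\frac{(\psi-s\psi')^2}{\psi}\,ds.\tag{2.3}$$

The proof is in Appendix A.1. In (1.1), late noise carries a weight of order $1/R_t$, which forces $\eta_t/B_t$ towards zero. The law (2.3) has no such singularity. Its integral term instead penalizes a ratio that falls too steeply.

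### 2.3 Lower bound and sharpness

The next bound needs no profile. Both results of this subsection are proved in Appendix A.2.

**Theorem 2.** *Suppose $\eta_t\le2/\beta$ for all $t$. Then $\mathcal E\ge D^2/(4S+2/\beta)$. Moreover, for every $\lambda>0$ there is $C_\lambda$, depending only on $\lambda$, such that*

$$\mathcal E\ge\Big(1-\frac{C_\lambda}{\beta S}\Big)\Big(\frac{D^2}{4S}+\frac{\lambda X}{S\sqrt{1-e^{-2\lambda}}}\sum_{t=1}^T\frac{\eta_t^2}{B_t}e^{-2\lambda R_t/S}\Big).\tag{2.4}$$

*Both bounds already hold for additive isotropic Gaussian noise.*

**Proposition 3.** *Consider schedules that follow $\psi$, in the limit $\delta\to0$ and $\beta S\to\infty$. There is a number $\mathcal J_-(\psi)\ge\psi(1)/2$ such that*

$$\mathcal E\ge(1-o(1))\Big(\frac{D^2}{4S}+\gamma X\mathcal J_-(\psi)\Big).$$

*For $\psi_\alpha(s)=(1-\frac34\sqrt{s+\alpha})^2$, both $\mathcal J_-(\psi_\alpha)$ and $\mathcal J(\psi_\alpha)$ tend to $\frac1{32}+\frac1{16}$ as $\alpha\downarrow0$. Hence none of the constants $\frac14,\frac12,\frac1{16}$ in (2.3) can be lowered with the others held fixed.*

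## 3 Near-optimal batch size schedule

In Sections 3 and 4, the parameters $\beta,D,X,\omega$ are fixed, $\omega$ decays polynomially, and $K\to\infty$. The notation $S\asymp\sqrt K$ means that $S/\sqrt K$ stays between two positive constants.

### 3.1 A closed form for a prescribed learning rate

A profile uses about $(S/\gamma)\int_0^1\psi^{-1}$ examples. Under a data budget, the noise term in (2.3) is therefore $SX/K$ times $\mathcal J(\psi)\int_0^1\psi^{-1}$. A linear profile already brings this product close to its minimum.

**Theorem 4.** *Let the learning rates satisfy $S\asymp\sqrt K$, and set*

$$B_t=\lfloor B_t^\star\rfloor,\qquad B_t^\star=\frac{2K}{\ln 3}\,\frac{\eta_t}{S+2R_t}.\tag{3.1}$$

*Suppose $K^{\nu}\le B_t\le K^{1/2-\nu}$ for all $t$ and some fixed $\nu>0$. Then $\sum_tB_t\le K$ and*

$$\mathcal E\le(1+o(1))\Big(\frac{D^2}{4S}+\frac49\,\frac{SX}K\Big).$$

*Proof.* The budget holds because $\sum_t\eta_t/(S+2R_t)\le\int_0^S(S+2r)^{-1}dr=\frac12\ln3$.

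Take $\psi(s)=1-\frac23s$, $\gamma=\frac32(\ln3)S/K$ and $u=\lceil K^{1/2-\nu}\rceil$. Then $\eta_t/B_t^\star=\gamma\psi(S_{t-1}/S)$, so (2.1) and (2.2) hold with $\delta$ a negative power of $K$. Since $T\le K$, we have $\varepsilon\to0$.

Here $\psi-s\psi'=1$ and $\int_0^1\psi^{-1}=\frac32\ln3$. Therefore

$$\gamma\mathcal J(\psi)=\frac SK\Big(\frac{\ln3}4+\frac{9\ln^23}{64}\Big)<0.4444\,\frac SK<\frac49\,\frac SK,$$

and Theorem 1 applies. $\square$

The upper limit on $B_t$ keeps $\beta\eta_t$ small. The lower limit only controls rounding. For a learning rate that decays to zero, it is met by flooring the learning rate at a vanishing fraction of its peak.

Like the square-root schedule, (3.1) does not depend on the peak learning rate or on $\beta,D,X$. Table 1 gives examples.

**Table 1.** Continuous form of (3.1), with $x=t/T$ and $A_0=2K/(T\ln3)$.

| learning rate | $\eta_t/\eta$ | $B_t^\star/A_0$ |
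|---|---|---|
| constant | $1$ | $1/(3-2x)$ |
| linear | $1-x$ | $2(1-x)/(1+2(1-x)^2)$ |
| cosine | $(1+\cos\pi x)/2$ | $(1+\cos\pi x)/(3-2x-\frac2\pi\sin\pi x)$ |
| WSD, stable phase $x\le c$ | $1$ | $2/(3+3c-4x)$ |
| WSD, decay phase $x>c$ | $(1-x)/(1-c)$ | $2(1-x)/(1-c^2+2(1-x)^2)$ |
| exponential | $3^{-x}$ | $\frac12\ln3$ (static) |

With a constant learning rate the batch size triples over the run, whereas the continuous square-root schedule diverges at the end. A static batch size is matched by exponential decay to one third of the peak.

### 3.2 No schedule is much better

**Theorem 5.** *Suppose $\eta_t\le2/\beta$ for all $t$, and let $\beta S\to\infty$.*

*(a) If $\sum_tB_t\le K$, then $\mathcal E\ge(1-o(1))\big(\frac{D^2}{4S}+\frac37\frac{SX}K\big)$.*

*(b) If $B_t\le(1+o(1))K\eta_t/(2\sqrt{SR_{t+1}})$ uniformly for $t<T$, then $\mathcal E\ge(1-o(1))\big(\frac{D^2}{4S}+\frac12\frac{SX}K\big)$.*

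Part (b) covers the square-root schedule for every learning rate shape. In particular, it covers linear decay with a static batch size.

*Proof.* Since $\max_t\eta_t/S\to0$, the sums below are Riemann sums.

(a) Take $\lambda=1$ in (2.4). By Cauchy–Schwarz,

$$\sum_t\frac{\eta_t^2}{B_t}e^{-2R_t/S}\ge\frac1K\Big(\sum_t\eta_te^{-R_t/S}\Big)^2=(1-o(1))\frac{S^2}K(1-e^{-1})^2.$$

Finally, $(1-e^{-1})^2/\sqrt{1-e^{-2}}>0.429>3/7$.

(b) Take $2\lambda=a=1.7$. The coefficient of $SX/K$ in (2.4) is asymptotically at least

$$\frac a{\sqrt{1-e^{-a}}}\int_0^1\sqrt r\,e^{-ar}dr=\frac{ae^{-a}}{\sqrt{1-e^{-a}}}\sum_{k\ge0}\frac{a^k}{\frac32\cdot\frac52\cdots(k+\frac32)},$$

by repeated integration by parts. The first eight terms of the series sum to more than $1.4576$. Also $e^{-a}>0.18268$ and $\sqrt{1-e^{-a}}<0.9041$. The coefficient therefore exceeds $0.5006$. $\square$

## 4 Joint scaling law

We now tune the peak learning rate as well. Let $\mathcal E_K^*$ be the infimum of $\mathcal E$ over all horizons and all schedules with $\sum_tB_t\le K$ and $\eta_t\le2/\beta$.

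**Corollary 6.** *As $K\to\infty$,*

$$\Big(\sqrt{3/7}-o(1)\Big)D\sqrt{X/K}\ \le\ \mathcal E_K^*\ \le\ \Big(\frac23+o(1)\Big)D\sqrt{X/K}.$$

*The upper bound is achieved by (3.1) with $S=\frac34D\sqrt{K/X}$. Schedules as in Theorem 5(b) have $\mathcal E\ge(1/\sqrt2-o(1))D\sqrt{X/K}$, whatever the value of $S$.*

*Proof.* The minimum over $S$ of $D^2/(4S)+\kappa SX/K$ is $\sqrt\kappa\,D\sqrt{X/K}$. For the upper bound, apply Theorem 4, for example to a constant learning rate with $T=\lceil K^{3/4}\rceil$.

For the lower bounds, use Theorem 5 when $S\ge K^{1/4}$. When $S<K^{1/4}$, Theorem 2 gives $\mathcal E\ge D^2/(4K^{1/4}+2/\beta)$, which is of larger order than $K^{-1/2}$. $\square$

**Table 2.** The coefficient $\kappa$ in the worst-case loss $D^2/(4S)+\kappa SX/K$. After tuning, the data needed to guarantee a given loss is proportional to $\kappa$. The first row uses Theorem 1 and Proposition 3 with $\psi=1$.

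| schedule | variance bound only, by (1.1) | independent sampling |
|---|---|---|
| constant ratio $\eta_t/B_t$ | grows like $\ln(\beta S)$ | between $1/2$ and $9/16$ |
| square-root, including linear decay | $1$ | at least $1/2$ |
| schedule (3.1) | grows like $\ln(\beta S)$ | at most $4/9$ |
| best possible | $1$ | between $3/7$ and $4/9$ |

Three consequences follow.

- **The ranking reverses.** Under independent sampling, the square-root schedule needs at least $9/8$ times as much data as (3.1) for the same guarantee.
- **Decay to zero by the linear rule is not minimax.** With a static batch size, exponential decay by a factor of three has a strictly better worst case.
- **The value of scheduling is bounded.** Compared with a constant learning rate and a static batch size, no pair of schedules saves more than $1-\frac37\cdot\frac{16}9<24\%$ of the data needed for a given guarantee.

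## 5 Conclusion

The best batch size schedule depends on more than the variance of a batch. Under independent sampling with a quantitative central limit theorem, the law (2.3) replaces (1.1), and schedule (3.1) is within 2% of the minimax loss.

We have not determined the exact minimax constant, which lies between $0.654$ and $0.667$. The results are asymptotic, and the error term in Theorem 1 decays slowly. They compare worst cases for plain SGD, so they do not rank schedules on an individual problem. We ran no experiments and make no claim about neural networks or adaptive optimizers.

## A Theoretical results

### A.1 Theorem 1

Multiplying $L$ and $g$ by $S$ and dividing the learning rates by $S$ preserves the iterates and conditions (2.1) and (2.2). So we assume $S=1$. Throughout, $C$ depends only on $\psi$ and may change from line to line, and $\varepsilon_0$ is sufficiently small. Write

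$$f=L-L_*,\qquad q=\gamma X\psi,\qquad \|V\|_2=(\mathbb E\|V\|^2)^{1/2}.$$

Number the examples consecutively. If example $i$ belongs to batch $t$, put $\gamma_i=\eta_t/B_t$, $p_i=w_{t-1}$ and $\zeta_i=g(w_*;\xi_i)$. Assign it the time $s_i=\gamma_1+\dots+\gamma_i$, and define

$$y(s)=w_0-\sum_{s_i\le s}\gamma_i\,g(p_i;\xi_i),\qquad \ell(s)=\mathbb Ef(y(s)),\qquad\mu(s)=\gamma X+\ell(s).$$

Then $y(S_t)=w_t$. All second moments are finite, by induction from (A1)–(A3). We write $\ell_I$ for the mean of $\ell$ over an interval $I$.

Set $\tau=4\gamma u$. Conditions (2.1) and (2.2) give

$$\tau\le4\delta,\qquad\beta\tau\le4\delta,\qquad\gamma_i\le2\gamma\le\delta\tau,\qquad\eta_t\le\tau/2,\qquad1/\tau\le T.$$

For $a<a'$, write $y(a')-y(a)=-N-E$, where

$$N=\sum_{a<s_i\le a'}\gamma_i\zeta_i,\qquad E=\sum_{a<s_i\le a'}\gamma_i\big(g(p_i;\xi_i)-\zeta_i\big).$$

**Lemma A.1 (short intervals).** *If $a'-a\le5\tau$ and $s\in[a,a']$, then*

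$$\|N\|_2^2\le C\tau\gamma X,\qquad\|E\|_2^2\le C\delta\tau\mu(s),\qquad|\ell(a')-\ell(a)|\le C\delta\mu(s).$$

*Proof.* Extend $[a,a']$ to the left as far as the last batch boundary $S_t\le a$. Call this interval $U$, and let $M=\max_U\mu$. For every example with time in the interior or at the right end of $U$, the point $p_i$ is a value of $y$ on $U$ and is independent of $\xi_i$.

Consider the increment between any two times $v<v'$ of $U$. Independence gives $\|N\|_2^2\le X\sum\gamma_i^2\le C\tau\gamma X$. The triangle inequality and (A2) give $\|E\|_2\le C\tau\sqrt{\beta M}$.

The sum $N$ is centered and independent of $y(v)$, and $\|\nabla f\|^2\le2\beta f$. Smoothness therefore gives

$$|\ell(v')-\ell(v)|\le\sqrt{2\beta M}\,\|E\|_2+\tfrac\beta2\|N+E\|_2^2\le C\delta M.$$

It follows that $M\le\mu(s)+C\delta M$, so $M\le2\mu(s)$. This proves all three claims. $\square$

A *block* is an interval $(a,a+b]\subset(0,1]$ with $\tau\le b\le4\tau$. Its increment is $\Delta=y(a+b)-y(a)$.

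**Lemma A.2 (one block).**

*(i) Let $z$ be square integrable. Suppose the examples of the block are independent of the pair formed by $z$ and the earlier examples. Then*

$$\mathbb E\langle\Delta,y(a)-z\rangle\le b\,\big(\mathbb Ef(z)-\ell(a)\big)+C\delta\tau\big(\mu(a)+\mathbb Ef(z)\big).$$

*(ii) The examples of the block can be coupled with $Z\sim\mathcal N(0,\Sigma)$, independently of the earlier examples, so that*

$$\big\|\Delta+\sqrt{b\gamma\psi(a)}\,Z\big\|_2\le C\sqrt{\delta\tau\mu(a)}.$$

*Proof.* (i) By independence, the left side equals $\sum_i\gamma_i\mathbb E\langle\nabla f(p_i),z-y(a)\rangle$. Convexity and smoothness give

$$\langle\nabla f(p),z-y\rangle\le f(z)-f(y)+\tfrac\beta2\|y-p\|^2.$$

By Lemma A.1, $\beta\|y(a)-p_i\|_2^2\le C\delta\mu(a)$. Finally, $|\sum_i\gamma_i-b|\le2\gamma\le\delta\tau$.

(ii) Let the block contain $n$ examples. Their weights sum to at least $\tau-2\gamma\ge2\gamma u$, so $n\ge u$. By (A3), they can be coupled with $Z$ so that $\|\sum_i\zeta_i-\sqrt nZ\|_2\le\sqrt{\delta nX}$.

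Within the block $\gamma_i=\gamma\psi(a)(1+O(\delta))$, and hence $n\gamma\psi(a)=b(1+O(\delta))$. Thus

$$\big\|N-\sqrt{b\gamma\psi(a)}Z\big\|_2\le C\gamma\sqrt{\delta nX}\le C\sqrt{\delta\tau\gamma X}.$$

Lemma A.1 bounds the remaining term $E$. $\square$

Put $m(s)=\|y(s)-w_*\|_2$. Take an interval $I=(a,a']$ of length at least $\tau$ and split it into equal blocks. Expand the squared distance to $w_*$ over each block. Part (i) with $z=w_*$ bounds the cross term, and part (ii) gives $\|\Delta\|_2^2\le bq+C\sqrt\delta\,\tau\mu$, with $q$ and $\mu$ evaluated at the start of the block. Using Lemma A.1 to replace values at block starts by means, we obtain

$$m(a')^2\le m(a)^2-2\int_I\ell+\int_Iq+C\sqrt\delta\,|I|\,(\gamma X+\ell_I).\tag{A.1}$$

Next let $y'$ be a second run with the same law as $y$. Define $\rho(s,s')$ as the infimum of $\|y(s)-y'(s')\|_2$ over all couplings of the examples that the two runs use up to these times. Clearly $\rho(s,s)=0$ and $|m(s)-m(s')|\le\rho(s,s')$.

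**Lemma A.3 (two speeds).** *Let $I=(a,a+H]$ and $I'=(a',a'+H']$ lie in $(0,1]$, with $\max\{\tau,H/2\}\le H'\le H$. Put*

$$Q^2=\int_0^1\Big(\sqrt{Hq(a+Hv)}-\sqrt{H'q(a'+H'v)}\Big)^2dv,\qquad\bar\mu=\gamma X+\ell_I+\ell_{I'}.$$

*Then*

$$\rho(a+H,a'+H')^2\le\rho(a,a')^2-2(H-H')(\ell_I-\ell_{I'})+\big(Q+C\sqrt{\delta H\bar\mu}\big)^2.$$

*Proof.* Split each interval into $k=\lfloor H'/\tau\rfloor$ equal blocks. Denote their lengths by $b=H/k$ and $b'=H'/k$, and their starting times by $a_j$ and $a_j'$.

Begin with any coupling up to $(a,a')$. For each $j$, draw a fresh Gaussian $Z_j$. Conditionally on $Z_j$, draw the examples of the two $j$th blocks according to the couplings of Lemma A.2(ii). Each run then has i.i.d. examples, and each pair of blocks is independent of the past of both runs.

Over the $j$th pair, the expected squared distance between the runs changes by

$$2\mathbb E\langle\Delta_j,y(a_j)-y'(a'_j)\rangle+2\mathbb E\langle\Delta_j',y'(a'_j)-y(a_j)\rangle+\|\Delta_j-\Delta_j'\|_2^2.$$

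Put $\mu_j=\mu(a_j)+\mu(a_j')$. Apply Lemma A.2(i) to each run, with the other run as $z$. The first two terms then total at most

$$-2(b-b')\big(\ell(a_j)-\ell(a_j')\big)+C\delta\tau\mu_j.$$

By Lemma A.1, their sum over $j$ is at most $-2(H-H')(\ell_I-\ell_{I'})+C\delta H\bar\mu$. For the last term, Lemma A.2(ii) gives

$$\|\Delta_j-\Delta'_j\|_2\le\Big|\sqrt{bq(a_j)}-\sqrt{b'q(a_j')}\Big|+C\sqrt{\delta\tau\mu_j}.$$

On a block, $\sqrt q$ varies by at most $C\tau\sqrt{\gamma X}$. Minkowski's inequality therefore gives

$$\Big(\sum_j\|\Delta_j-\Delta_j'\|_2^2\Big)^{1/2}\le Q+C\sqrt{\delta H\bar\mu}.$$

Add the two estimates, enlarge $C$, and take the infimum over the initial coupling. $\square$

*Proof of Theorem 1.* Let $A(h)$ be the mean of $\ell$ over $(1-h,1]$, and put

$$\Lambda=\gamma X+\sup_{2\tau\le h\le1}A(h).$$

**Step 1: neighboring suffix averages are close.** Let $2\tau\le h\le1/8$, and set

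$$\theta=(h+\sqrt\delta)^{1/2}\le\tfrac12,\qquad h'=(1-\theta)h,\qquad H=\min\{1/2,\ h/\sqrt\delta\}\ge4h.$$

First build up a lag $h'$ slowly. Apply Lemma A.3 to

$$I=(1-h-H,\,1-h],\qquad I'=(1-h-H,\,1-h-h'].$$

Both means are at most $2A(H+h)\le2\Lambda$. Since $\ell\ge0$ and $I'\subset I$, we have $\ell_{I'}-\ell_I\le(h/H)\ell_{I'}$. Also $Q\le Ch\sqrt{\gamma X/H}$. The two intervals start together, so

$$\rho(1-h,1-h-h')^2\le C\Lambda\,(h^2/H+\delta H)\le C\Lambda h\theta^2.$$

Now apply Lemma A.3 to $I=(1-h,1]$ and $I'=(1-h-h',1-h]$. Here $Q\le C\theta\sqrt{h\gamma X}$ and $\bar\mu\le C\Lambda$. Since $\delta\le\theta^2$, we get

$$0\le C\Lambda h\theta^2-2\theta h\,\big(A(h)-\ell_{I'}\big).$$

The mean $A(h+h')$ is a convex combination of $A(h)$ and $\ell_{I'}$. Hence

$$A(h)\le A(h+h')+C(\sqrt h+\delta^{1/4})\Lambda.$$

The map $h\mapsto h+h'$ multiplies $h$ by a factor in $[3/2,2]$. Given $2\tau\le h\le h_0\le1/8$, iterate it until it first exceeds $h_0$. This takes at most $C\ln T$ steps and produces $h_1\in(h_0,2h_0]$ with

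$$A(h)\le A(h_1)+C\big(\sqrt{h_0}+\delta^{1/4}\ln T\big)\Lambda.\tag{A.2}$$

**Step 2: a bound on $\Lambda$.** Choose a constant $h_0$, and then $\varepsilon_0$, so that the coefficient of $\Lambda$ in (A.2) is at most $1/2$. For $h>h_0$ we have $A(h)\le A(1)/h_0$. Thus $\Lambda\le\gamma X+A(1)/h_0+\Lambda/2$.

Inequality (A.1) on $(0,1]$ gives $A(1)\le C(D^2+\gamma X)$. Therefore

$$\Lambda\le C(D^2+\gamma X).\tag{A.3}$$

Lemma A.1 gives $\ell(1)\le A(2\tau)+C\delta\Lambda$. Using (A.2) again, now with $h_0=\delta^{1/3}$, we find $h\in(\delta^{1/3},2\delta^{1/3}]$ such that

$$\ell(1)\le A(h)+C\varepsilon\Lambda.\tag{A.4}$$

**Step 3: the constants.** Keep this $h$, and write $V=\rho(1,1-h)/h$. Apply Lemma A.3 to $I=(0,1]$ and $I'=(0,1-h]$. Here

$$\ell_I-\ell_{I'}=\frac h{1-h}\big(A(h)-A(1)\big).$$

A Taylor expansion of $\lambda\mapsto\sqrt{\lambda q(\lambda v)}$ at $\lambda=1$ gives

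$$Q\le\frac h2\sqrt F+Ch^2\sqrt{\gamma X},\qquad F:=\int_0^1\frac{(q+sq')^2}q\,ds.$$

Both $h$ and $\sqrt\delta/h$ are $O(\delta^{1/6})$. Dividing the conclusion of the lemma by $h^2$ gives

$$V^2\le2A(1)-2A(h)+F/4+C\varepsilon\Lambda.\tag{A.5}$$

In particular, $V^2\le C\Lambda$. Next, (A.1) on $(0,1]$ gives

$$m(1)^2\le D^2-2A(1)+\int_0^1q+C\varepsilon\Lambda.\tag{A.6}$$

Finally, use (A.1) on $(1-h,1]$ together with $m(1-h)\le m(1)+hV$:

$$2A(h)-q(1)\le2m(1)V+hV^2+C\varepsilon\Lambda\le m(1)^2+V^2+C\varepsilon\Lambda.\tag{A.7}$$

Substitute (A.5) and (A.6) into (A.7). The terms in $A(1)$ cancel, leaving

$$4A(h)\le D^2+q(1)+\int_0^1q+\frac F4+C\varepsilon\Lambda.$$

The identity

$$q+\frac{(q+sq')^2}{4q}=(sq)'+\frac{(q-sq')^2}{4q}$$

shows that $q(1)+\int_0^1q+F/4=4\gamma X\mathcal J(\psi)$. Since $\mathcal J(\psi)\ge\psi(1)/2>0$, combining this with (A.3) and (A.4) proves (2.3). $\square$

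### A.2 Theorem 2 and Proposition 3

*Proof of Theorem 2.* Let $\phi_G$ be the Huber function

$$\phi_G(r)=\begin{cases}\beta r^2/2,&0\le r\le G/\beta,\\ Gr-G^2/(2\beta),&r>G/\beta.\end{cases}$$

On $\mathbb R\times\mathbb R^d$, take

$$L(x,v)=\phi_{G_0}(|x|)+\phi_G(\|v\|),\qquad w_0=(D,0),\qquad G_0=\frac D{2S+1/\beta}.$$

The loss of an example $\xi\sim\mathcal N(0,XI_d/d)$ is $L(x,v)+\langle\xi,v\rangle$. Conditions (A1)–(A3) hold for every $\omega$.

The first coordinate is the example of Drori and Teboulle (2014). It satisfies $x_t=D-G_0S_t\ge G_0/\beta$, and contributes exactly $D^2/(4S+2/\beta)$. This proves the first claim.

Keep the schedules fixed and let $d\to\infty$. In probability, the squared norm of the $t$th batch mean tends to $X/B_t$, and its inner product with $v_{t-1}$ tends to zero. By induction, $\|v_t\|\to r_t$ in probability, where $r_0=0$ and

$$r_t^2=\big(r_{t-1}-\eta_t\phi_G'(r_{t-1})\big)^2+\eta_t^2X/B_t.\tag{A.8}$$

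Since $\phi_G(r)\ge Gr-G^2/(2\beta)$, Fatou's lemma gives

$$\mathcal E\ge\frac{D^2}{4S+2/\beta}+Gr_T-\frac{G^2}{2\beta}.\tag{A.9}$$

We may assume $\beta S\ge8\lambda$, since (2.4) is otherwise trivial for large $C_\lambda$. Put $e_t=2\lambda\eta_t/S\le1/2$ and $G=2\lambda r_\circ/S$, with $r_\circ$ to be chosen. Using $0\le\phi_G'\le G$ and $2r_\circ r\le r^2+r_\circ^2$ in (A.8), we get

$$r_t^2\ge(1-e_t)r_{t-1}^2-e_tr_\circ^2+\eta_t^2X/B_t.$$

Define

$$\pi_t=\prod_{k>t}(1-e_k),\qquad P=1-\pi_0,\qquad Y=X\sum_t\pi_t\eta_t^2/B_t.$$

Unrolling the recursion gives $r_T^2\ge Y-Pr_\circ^2$. With $r_\circ^2=Y/(2P)$,

$$Gr_T-\frac{G^2}{2\beta}\ge\frac{\lambda Y}{S\sqrt P}\Big(1-\frac\lambda{\beta S\sqrt P}\Big).$$

Since $e_t\le4\lambda/(\beta S)$ and $\sum_te_t=2\lambda$, we have $\pi_t=e^{-2\lambda R_t/S}$ and $P=1-e^{-2\lambda}$, each up to a factor $1+O_\lambda(1/(\beta S))$. Substituting into (A.9) proves (2.4). $\square$

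*Proof of Proposition 3.* Rescale the loss and the parameters so that $S=\gamma X=1$. Then $\beta\to\infty$ and $\max_t\eta_t\to0$. Fix $G>0$. Since $0\le Gr-r\phi_G'(r)\le G^2/\beta$, recursion (A.8) reads

$$r_t^2-r_{t-1}^2=\eta_t\big(\psi(S_{t-1})-2Gr_{t-1}+o(1)\big),$$

uniformly in $t$. This is an Euler scheme for

$$z'=\psi-2G\sqrt z,\qquad z(0)=0.$$

The right side is continuous and nonincreasing in $z$. The nonnegative solution $z_G$ is therefore unique, and it depends continuously on $\psi$ in the uniform norm. The scheme converges to it by the Arzelà–Ascoli theorem. By (A.9), the claimed lower bound holds with the coefficient $G\sqrt{z_G(1)}$.

By (2.4), it also holds with the coefficient

$$\frac\lambda{\sqrt{1-e^{-2\lambda}}}\int_0^1\psi(s)e^{-2\lambda(1-s)}ds,$$

which tends to $\psi(1)/2$ as $\lambda\to\infty$. We may therefore take

$$\mathcal J_-(\psi)=\max\Big\{\psi(1)/2,\ \tfrac38\sqrt{z_{3/8}(1)}\Big\}.$$

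For $\psi_0=(1-\frac34\sqrt s)^2$, direct substitution shows that $z_{3/8}(s)=s\psi_0(s)$. Hence $\mathcal J_-(\psi_\alpha)\to\frac38\cdot\frac14=\frac3{32}$. On the other hand, $\psi_\alpha(1)/2\to\frac1{32}$ and

$$\frac{(\psi_\alpha-s\psi_\alpha')^2}{\psi_\alpha}=\Big(1-\frac{3\alpha}{4\sqrt{s+\alpha}}\Big)^2\to1$$

uniformly on $[0,1]$. So $\mathcal J(\psi_\alpha)\to\frac1{32}+\frac1{16}=\frac3{32}$ as well. $\square$
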